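# How well the dominant time constant optimizes delay in RC circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandenberghe, Boyd and El Gamal showed that the dominant time constant $T^{\rm dom}$ of a resistor-capacitor (RC) circuit is quasiconvex in the element values, and proposed minimizing it in place of the delay. We show that this substitution is optimal, and determine its cost.

For circuits with grounded capacitors and any resistor topology, $T^{\rm dom}$ is the *largest* quasiconvex function of the element values below the critical Elmore delay. After scaling, the same holds for the critical threshold delay. In such circuits the Elmore delay at node $k$ is at most $(1+\frac14\log(C_{\rm tot}/c_k))T^{\rm dom}$, where $c_k$ is the node capacitance and $C_{\rm tot}$ the total. This is sharp for every value of $C_{\rm tot}/c_k$. We also find the two leading terms of the worst-case ratio of threshold delay to $T^{\rm dom}$, with and without coupling capacitors.

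For sizing problems with general affine dependence on the variables, we prove that no polynomial-time method improves the leading constant of the resulting guarantees, unless P = NP.

## 1 Introduction

The delay that matters in wire and transistor sizing is the time until every node has settled. It is hard to optimize, so sizing methods work with a substitute. For RC trees the usual choice is the Elmore delay, which leads to geometric programming [FD85]. For circuits with resistor loops or coupling capacitors, Vandenberghe, Boyd and El Gamal [VBE98] proposed the dominant time constant. They showed that it is quasiconvex, so that it can be minimized by semidefinite programming, and that for a threshold $\alpha$

$$T^{\rm elm}\le\sqrt n\,\kappa\,T^{\rm dom},\qquad T^{\rm thres}\le T^{\rm dom}\log(\sqrt n\,\kappa/\alpha).$$

Here $n$ is the number of nodes, and $\kappa$ is the $\infty$-norm condition number of the square root of the capacitance matrix.

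In this paper we strengthen their result in three ways. The bounds involve a *capacitance ratio* $K\le n\kappa^2$, which for grounded capacitors is the total capacitance divided by the smallest one.

- For grounded capacitors, $T^{\rm dom}$ is the quasiconvex envelope of the Elmore delay, and $T^{\rm dom}\log(1/\alpha)$ is that of the threshold delay (Theorem 1).
- For grounded capacitors, $T^{\rm elm}\le(1+\frac14\log K)T^{\rm dom}$. For fixed $\alpha$ and large $K$, the worst value of $T^{\rm thres}/T^{\rm dom}$ is $\frac14\log K$ plus an explicit Gaussian term, up to $O(\log\log K)$. With coupling capacitors the leading coefficient is $\frac12$ (Theorems 2–4).
- For general affine sizing problems, beating these leading coefficients is NP-hard (Theorem 5). A weaker lower bound holds when each wire has its own width variable (Theorem 6).

The closest earlier bounds come from probability. The usual $L^2$ estimate for reversible Markov chains (see [AF02]) gives $T^{\rm elm}\le(1+\frac12\log K)T^{\rm dom}$. The $L^p$ estimates that follow from the Stroock–Varopoulos inequality [Str84, Var85] yield the leading coefficient $\frac14$, with an error of order $\sqrt{\log K}$. Vogt's bound $d/8+0.61\sqrt d+1$ for the analogous ratio in domains of $\mathbf R^d$ has the same shape [Vog16]; see also [BMW20]. We also use the Stroock–Varopoulos inequality. The new step is a choice of test functions that removes the error term for the Elmore delay and identifies it for the threshold delay.

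Some *averaged* delay measures are convex in the conductances [GBS08], whereas our results concern the slowest node. We know of no earlier versions of Theorems 1 and 5.

Sections 2 and 3 fix the models and delay measures. The envelope property is proved in §4. Section 5 constructs the extremal circuits, and §6 proves the matching upper bounds. Section 7 treats computational complexity.

## 2 Circuit models

### 2.1 RC circuit

An *RC circuit* has nodes $1,\dots,n$ and a ground node $0$. Each branch $b=\{i,j\}$ has a conductance $g_b\ge0$ and a capacitance $c_b\ge0$. With $y_0=0$, the conductance and capacitance matrices are given by

$$y^TGy=\sum_bg_b(y_i-y_j)^2,\qquad y^TCy=\sum_bc_b(y_i-y_j)^2 .$$

We assume both are positive definite, and write $R=G^{-1}$ and $A=C^{-1}G$. The matrix $R$ is elementwise nonnegative. The deviation of the node voltages from steady state is $v(t)=e^{-At}v(0)$.

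Let $C_{\rm tot}=\sum_bc_b$. The *capacitance ratio* is

$$K=C_{\rm tot}\max_k\,(C^{-1})_{kk}.$$

Since $C_{\rm tot}\le\operatorname{tr}C$, we have $K\le n\lambda_{\max}(C)/\lambda_{\min}(C)\le n\kappa^2$.

We use $\succeq$ for the semidefinite order, $\ge$ for the componentwise order, $e_k$ for the unit vectors, and $\mathbf 1$ for the vector of ones. Logarithms are natural.

### 2.2 Grounded capacitor RC circuit

If every capacitor is connected to ground we call the circuit *grounded*. The resistors may form any graph. In this case $C=\mathbf{diag}(c_1,\dots,c_n)$, and $K=\max_kK_k$ with $K_k=C_{\rm tot}/c_k$.

## 3 Delay

### 3.1 The three measures

Fix $\alpha\in(0,1)$ and put $\Lambda=\log(1/\alpha)$. Constants in asymptotic notation may depend on $\alpha$.

The *threshold delay* is taken over the worst node and the worst initial condition with $\|v(0)\|_\infty\le1$:

$$T^{\rm thres}=\inf\{T\mid\|e^{-At}\|_\infty\le\alpha\text{ for }t\ge T\}.$$

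In a grounded circuit $e^{-At}$ is nonnegative, so the worst initial condition is the step $v(0)=\mathbf 1$. We always use it for such circuits.

The *Elmore delays* of a grounded circuit are $T_k^{\rm elm}=\int_0^\infty v_k\,dt=(Rc)_k$, and $T^{\rm elm}=\max_kT^{\rm elm}_k$. In a tree, $T_k^{\rm elm}$ is the sum, over the branches between ground and $k$, of downstream capacitance divided by conductance.

The *time constants* are the eigenvalues of $RC$. The largest is

$$T^{\rm dom}=\min\{T\mid TG\succeq C\},$$

and this formula shows that it is quasiconvex in $(g,c)$ [VBE98]. An induced norm is at least the spectral radius, so

$$T^{\rm elm}\ge T^{\rm dom},\qquad T^{\rm thres}\ge\Lambda T^{\rm dom}.\tag{1}$$

### 3.2 Random walk interpretation

In a grounded circuit, consider the walk that leaves node $i$ along branch $b$ at rate $g_b/c_i$, and let $\zeta$ be the time at which it reaches ground. Then $v_i(t)=\mathbf P_i(\zeta>t)$. Markov's inequality and the bound $v_i(jT^{\rm thres})\le\alpha^j$ give

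$$\alpha T^{\rm thres}\le T^{\rm elm}\le T^{\rm thres}/(1-\alpha).\tag{2}$$

Given that the walk visits node $j$, its total time there is exponential with mean $R_{jj}c_j$. Fix a node $k$ and let $\sigma_k=\sum_{j\ne k}R_{jj}c_j$. Separating the time at $k$ from the time elsewhere gives, for all $i$ and $t,t'>0$,

$$T^{\rm elm}\le R_{kk}c_k+\sigma_k,\qquad v_i(t+t')\le e^{-t/(R_{kk}c_k)}+\sigma_k/t'.\tag{3}$$

## 4 Dominant time constant as quasiconvex envelope

**Theorem 1.** *Fix a connected resistor graph, and consider the grounded circuits on it with positive element values $(g,c)$. Then $T^{\rm dom}$ is the largest quasiconvex function of $(g,c)$ that is at most $T^{\rm elm}$, and $\Lambda T^{\rm dom}$ is the largest that is at most $T^{\rm thres}$.*

The proof divides the conductances among the capacitors. This is related to the path methods for bounding eigenvalues [Kah97, GLM97].

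**Lemma 1.** *Suppose a grounded circuit satisfies $Gw\ge Cw$ for some $w>0$. Then $T^{\rm dom}\le1$, and $g=\sum_kg^{(k)}$ for vectors $g^{(k)}\ge0$ with the following property. The circuits*

$$Z_k=(g^{(k)}+\eta g,\ c_ke_k+\eta^2c),\qquad k=1,\dots,n,\quad\eta>0,$$

*have $T^{\rm elm}\le1+o(1)$ and $T^{\rm thres}\le\Lambda+o(1)$, uniformly as $n\eta\to0$.*

*Proof.* Put $a=Gw>0$. The currents driven by the potentials $w$ form an acyclic flow to ground with supply $a_k$ at node $k$. Decompose it into directed paths. Let $g_b^{(k)}$ be $g_b$ times the fraction of the current in $b$ carried by paths that start at $k$. Branches without current are divided equally.

The corresponding matrix satisfies $G^{(k)}w=a_ke_k$. By Cauchy–Schwarz, for every $y$,

$$(a_ky_k)^2=(y^TG^{(k)}w)^2\le(y^TG^{(k)}y)\,a_kw_k .$$

Since $a_k\ge c_kw_k$, this gives $G^{(k)}\succeq c_ke_ke_k^T$. Summing over $k$ gives $G\succeq C$.

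The conductance matrix of $Z_k$ dominates both $c_ke_ke_k^T$ and $\eta C$. Its inverse $\tilde R$ therefore has $\tilde R_{kk}\le1/c_k$ and $\tilde R_{jj}\le1/(\eta c_j)$. For $Z_k$, the two parameters in (3) are thus at most $1+\eta^2$ and $n\eta$. Apply (3) with $t'=\sqrt{n\eta}$. ∎

*Proof of Theorem 1.* By (1), the two functions are quasiconvex lower bounds. Let $f\le T^{\rm elm}$ be another. Fix $(g,c)$ and $T>T^{\rm dom}(g,c)$, and choose the time unit so that $T=1$.

The vector $w=\sum_{j\ge0}(RC)^jR\mathbf 1$ is positive and satisfies $Gw=Cw+\mathbf 1$, so Lemma 1 applies. Multiply the conductances of each $Z_k$ by $n/(1+n\eta)$ and its capacitances by $n/(1+n\eta^2)$. The resulting circuits have average $(g,c)$, and their delays have changed by a factor $1+o(1)$ as $\eta\to0$. Quasiconvexity gives $f(g,c)\le T$. Now let $T$ decrease to $T^{\rm dom}$. The proof for $T^{\rm thres}$ is the same. ∎

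The theorem concerns the element values themselves. It does not exclude a change of variables for special topologies, such as the logarithmic one used for trees. Arbitrary algorithms are considered in §7.

## 5 Examples

In all three examples, branch $j$ joins nodes $j-1$ and $j$. We write $\mathcal N$ for the standard normal distribution function, and $z=\mathcal N^{-1}(1-\alpha)$.

### 5.1 Tapered wire

Exponential tapers are familiar from Elmore delay minimization [CCW96]. For $0<q<1$, take the grounded circuit with

$$c_j=q^{2j},\qquad g_j=q^{2j}/(1-q)^2,\qquad j=1,\dots,N.$$

The potentials $w_j=q^{-j}$ drive a current $q^j/(1-q)$ in branch $j\ge2$, and at least $q/(1-q)$ in branch 1. Hence $Gw\ge Cw$, and $T^{\rm dom}\le1$.

The transforms $y_i=\mathbf E_ie^{-s\zeta}$ solve $(sC+G)y=g_1e_1$. By Cramer's rule, $y_N=\prod_i(1+sT_i)^{-1}$, where the $T_i$ are the time constants. So, started at node $N$, $\zeta$ is a sum of independent exponentials with means $T_i$. This classical fact [Kei79] holds for any positive element values on the wire.

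Put $\vartheta=(1-q)/(1+q)$, so that $R_{ij}=\vartheta q^{-2i}(1-q^{2i})$ for $i\le j$. For an integer $\ell\ge2$ choose

$$q=(\ell-1)/(\ell+1),\qquad N=\ell^2.$$

Then $\vartheta=1/\ell$ and $q^{-2N}=e^{4\ell+O(1)}$. Summing geometric series, the mean and variance of $\zeta$ are

$$\operatorname{tr}RC=\vartheta\sum_j(1-q^{2j})=\ell+O(1),$$

$$\operatorname{tr}(RC)^2=\vartheta^2\sum_{i,j}q^{2|i-j|}(1-q^{2\min(i,j)})^2=\vartheta^2\Big(N\frac{1+q^2}{1-q^2}+O(\ell^2)\Big)=\frac\ell2+O(1).$$

Since $T_i\le1$, the Berry–Esseen theorem applies with error $O(\ell^{-1/2})$. Using also $K\le Nq^{-2N}$, we obtain

$$T^{\rm elm}\ge\ell-O(1),\qquad T^{\rm thres}\ge\ell+z\sqrt{\ell/2}-O(1),\qquad\log K\le4\ell+2\log\ell+O(1).\tag{4}$$

### 5.2 Tapered wire with matched driver and load

Return to general $q$ and $N$. Replace $g_1$ by $q^2/(1-q)$, and add a node $N+1$ with

$$g_{N+1}=2c_{N+1}=q^{2N+1}/(1-q).$$

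With $w_{N+1}=2w_N$, every branch $j$ carries the current $q^j/(1-q)$, and $Gw=Cw$. Thus $T^{\rm dom}=1$.

Because $c_{N+1}\ge\sum_{j>N}q^{2j}$, the capacitance downstream of branch $j\le N$ is at least $q^{2j}/(1-q^2)$. The first and last branches therefore contribute at least $1/2$ each to $T^{\rm elm}_{N+1}$, and the others at least $\vartheta$. Let $N\to\infty$ with $q^{-2N}=K_0>1$ fixed. Then

$$K_{N+1}\to K_0,\qquad T^{\rm elm}_{N+1}\ge1+(N-1)\vartheta\to1+\tfrac14\log K_0.\tag{5}$$

### 5.3 Chain with coupling capacitors

Let $n$ be odd. Let each of the $n$ branches consist of a capacitor and a conductance in parallel, with all capacitances equal. Then $K=n^2$, and the branch voltages decay independently at the rates $g_j/c_j$.

Let this rate be $\rho_1$ for odd $j$ and $\rho_2$ for even $j$. The initial condition $v_j(0)=(-1)^{j-1}$ has branch voltages $1,-2,2,\dots,-2,2$, so

$$v_n(t)=ne^{-\rho_1t}-(n-1)e^{-\rho_2t}.\tag{6}$$

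For $\rho_1=1$ and $\rho_2\to\infty$ we get $T^{\rm dom}=1$ and $\liminf T^{\rm thres}\ge\log(\sqrt K/\alpha)$.

## 6 Sharp relations between the delay measures

In the proofs we normalize $T^{\rm dom}=1$, so that $G\succeq C$.

Let $\psi$ be continuously differentiable on $[0,\infty)$ with $\psi(0)=0$, and put $\chi(u)=\int_0^u\psi'^2$. Cauchy–Schwarz gives $(\chi(u)-\chi(u'))(u-u')\ge(\psi(u)-\psi(u'))^2$. Summing over the branches gives the Stroock–Varopoulos inequality, and hence, for a grounded circuit and $y\ge0$,

$$\chi(y)^TGy\ \ge\ \psi(y)^TG\psi(y)\ \ge\ \sum_ic_i\psi(y_i)^2.\tag{7}$$

### Dominant time constant and Elmore delay

**Theorem 2.** *In every grounded circuit and at every node $k$,*

$$T^{\rm elm}_k\le\big(1+\tfrac14\log K_k\big)\,T^{\rm dom}.$$

*For each $K_0\ge1$, equality is approached by a sequence of RC trees with $K_k\to K_0$.*

*Proof.* Let $\tau=Rc$ and $M=\tau_k$. We may assume $M>1$. Put $P=e^{2(M-1)}$, and define $\psi$ by the first row of the following table. The other rows follow by integration.

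| | $0\le u\le\frac12$ | $\frac12\le u\le M-\frac12$ | $u\ge M-\frac12$ |
|---|---|---|---|
| $\psi$ | $2u$ | $e^{2u-1}$ | $2P(u-M+1)$ |
| $\chi$ | $4u$ | $1+e^{4u-2}$ | $1+P^2+4P^2(u-M+\frac12)$ |
| $1+\psi^2-\chi$ | $(1-2u)^2$ | $0$ | $4P^2(u-M+\frac12)^2$ |

The last function is nonnegative and equals $P^2$ at $u=M$. Since $G\tau=c$, inequality (7) reads $\sum_ic_i\chi(\tau_i)\ge\sum_ic_i\psi(\tau_i)^2$. Therefore

$$C_{\rm tot}\ge\sum_ic_i(1+\psi^2-\chi)(\tau_i)\ge c_ke^{4(M-1)},$$

which is the bound. Sharpness follows from (5), or from a one-node circuit if $K_0=1$. ∎

### Threshold delay with grounded capacitors

**Theorem 3.** *As $L\to\infty$, the supremum of $T^{\rm thres}/T^{\rm dom}$ over grounded circuits with $\log K\le L$ is*

$$\frac L4+z\sqrt{\frac L8}+O(\log L).$$

*Proof.* The lower bound is (4) with $\ell=\lfloor L/4-\log L\rfloor$. For the upper bound we show that, for all $t\ge0$ and $\eta>0$,

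$$v_k(t)\le\eta+\mathcal N\left(\frac{\log(K_k/\eta)+16+32\log(1+t/4)-4t}{\sqrt{8t+32}}\right).\tag{8}$$

Fix $t$ and $\eta$. For $0\le t'\le t$ set

$$s=32+8(t-t'),\qquad\mu=\log\eta-16+4(t-t')-32\log(s/32).$$

Let $\varphi_s$ be the centered normal density with variance $s$. For $u\ge0$ define

$$\Phi(t',u)=\int(u-e^y)_+\,\varphi_s(y-\mu)\,dy .$$

Then $\Phi$ and $\partial_u\Phi$ vanish at $u=0$, and $\partial_u^2\Phi=\varphi_s(\log u-\mu)/u$. We use (7) with $\psi(u)=\int_0^u(\partial_u^2\Phi)^{1/2}$, so that $\chi=\partial_u\Phi$.

We first check that $\partial_{t'}\Phi\le\psi^2$. For $u>0$ put

$$p=u\varphi_s(\log u-\mu),\qquad\beta=\frac12-\frac{\log u-\mu}{2s},\qquad h(r)=e^{-\beta r-r^2/(4s)},$$

and let $I=\int_0^\infty h$ and $J=\int_0^\infty h^2$. At $y=\log u-r$ we have $e^y\varphi_s(y-\mu)=p\,h(r)^2$. This substitution gives

$$\psi^2=pI^2,\qquad\partial_\mu\Phi=-pJ,\qquad\partial_s\Phi=\tfrac12\partial_\mu^2\Phi=\tfrac12p(1-J).$$

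Since $ds/dt'=-8$ and $d\mu/dt'=-4+256/s$,

$$\partial_{t'}\Phi=p\big(8(1-32/s)J-4\big)\le pI^2=\psi^2.$$

The inequality is proved in Appendix A.

Now let $f(t')=K_ke^{-At'}e_k\ge0$ and $F(t')=C_{\rm tot}^{-1}\sum_ic_i\Phi(t',f_i(t'))$. By (7),

$$C_{\rm tot}F'\le\sum_ic_i\psi(f_i)^2-\chi(f)^TGf\le0 .$$

At $t'=t$ we have $\Phi(t,u)\ge u-e^{\mu+s/2}=u-\eta$. Since $Ce^{-At}$ is symmetric, $C_{\rm tot}^{-1}\sum_ic_if_i(t)=v_k(t)$. Hence $F(t)\ge v_k(t)-\eta$. At $t'=0$,

$$F(0)=\Phi(0,K_k)/K_k\le\mathcal N\big((\log K_k-\mu)/\sqrt s\big).$$

This proves (8).

Finally take $\eta=L^{-1/2}$ and $t=L/4+z\sqrt{L/8}+9\log L$. The argument of $\mathcal N$ in (8) is at most $-z-(3.5\log L-O(1))/\sqrt{2L}$. For large $L$ this gives $v_k(t)\le\alpha$ for every $k$. The $v_k$ are nonincreasing, so $T^{\rm thres}\le t$. ∎

### Threshold delay with coupling capacitors

Here a refinement of the spectral argument in [VBE98] is already sharp.

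**Theorem 4.** *Every RC circuit satisfies $T^{\rm thres}\le T^{\rm dom}\log\big((\sqrt K+\frac12)/\alpha\big)$. As $L\to\infty$, the supremum of $T^{\rm thres}/T^{\rm dom}$ over RC circuits with $\log K\le L$ is $L/2+\Lambda+o(1)$.*

*Proof.* The matrix $e^{-At}$ is self-adjoint for the inner product defined by $C$, with eigenvalues in $(0,e^{-t}]$. So $v(t)=\frac12e^{-t}(v(0)+y)$ for a vector $y$ with $y^TCy\le v(0)^TCv(0)\le4C_{\rm tot}$. Then $y_k^2\le(C^{-1})_{kk}\,y^TCy\le4K$, and $|v_k(t)|\le(\sqrt K+\frac12)e^{-t}$. For the lower bound use §5.3 with the largest odd $n\le e^{L/2}$. ∎

### Summary

| Circuits | Ratio | Bound in [VBE98] | Worst case for $\log K\le L$ |
|---|---|---|---|
| grounded | $T^{\rm elm}/T^{\rm dom}$ | $\sqrt n\kappa$ | between $L/4-O(\log L)$ and $L/4+1$ |
| grounded | $T^{\rm thres}/T^{\rm dom}$ | $\frac12\log(n\kappa^2)+\Lambda$ | $L/4+z\sqrt{L/8}+O(\log L)$ |
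| all RC | $T^{\rm thres}/T^{\rm dom}$ | $\frac12\log(n\kappa^2)+\Lambda$ | $L/2+\Lambda+o(1)$ |

Table 1: *Delay relative to the dominant time constant.* Recall that $K\le n\kappa^2$.

## 7 Complexity of delay minimization

### 7.1 Affine sizing problems

In an *affine sizing problem*, the branch conductances and capacitances are affine functions of $x\in[0,1]^m$ with nonnegative rational coefficients, and $G(0)$ and $C(0)$ are positive definite. We are also given a number $L$ with $\log K(x)\le L$ on the box. The goal is to minimize a delay $D(x)$. We consider three cases:

1. grounded circuits and $D=T^{\rm elm}$, with $D_0=1$ and $\gamma=4$;
2. grounded circuits and $D=T^{\rm thres}$, with $D_0=\Lambda$ and $\gamma=4$;
3. all RC circuits and $D=T^{\rm thres}$, with $D_0=\Lambda$ and $\gamma=2$.

**Theorem 5.** *Fix $0<\epsilon<1$. In each case, for all sufficiently large $L$, dominant time constant minimization finds in polynomial time a design $\hat x$ with*

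$$D(\hat x)\le(1+\epsilon)\frac{L}{\gamma D_0}\min_xD(x).$$

*Unless P = NP, no polynomial-time algorithm achieves this with $1-\epsilon$ in place of $1+\epsilon$.*

The first statement follows from §6. By (1), $\min T^{\rm dom}\le\min D/D_0$, and by Theorems 2–4, $D(\hat x)\le(1+o(1))(L/\gamma)T^{\rm dom}(\hat x)$. Bisection on $T$ in $TG(x)\succeq C(x)$, combined with the ellipsoid method [GLS88], minimizes $T^{\rm dom}$ to any fixed relative accuracy in polynomial time. The bound for a minimizer of $T^{\rm dom}$ remains valid when area and power constraints are added.

For the second statement we convert the examples of §5 into a reduction. Using a worst case of a relaxation in this way is a familiar strategy in constraint satisfaction [Rag08].

### 7.2 Fast circuits with a slow average

We identify a circuit with its vector of element values.

**Lemma 2.** *In each of the three cases, let $\ell$ be a large power of two. In time $2^{O(\ell)}$ one can construct a circuit $B$ and nonnegative vectors $P_1,\dots,P_N$, all rational, where $N\le\ell^2$ is a power of two. The circuits $Z(\theta)=B+\sum_j\theta_jP_j$, $\theta\ge0$, belong to the class considered and satisfy the following, uniformly as $\ell\to\infty$.*

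(a) *$D(Z(e_j))\le D_0+o(1)$ for every $j$.*

(b) *If $\bar\theta\ge\ell^{-5}$ and $|\theta_j/\bar\theta-1|\le1/\ell$ for all $j$, then $D(Z(\theta))\ge(1-o(1))\ell$.*

(c) *$C_{\rm tot}\le U(1+\max_j\theta_j)$ and $\max_k(C^{-1})_{kk}\le V$, where $U,V\ge1$ and $\log(UV)=(\gamma+o(1))\ell$.*

*Proof.* Put $\eta=\ell^{-7}$.

In cases 1 and 2, apply Lemma 1 to the wire $(g,c)$ of §5.1. The splitting is explicit: $g_j^{(k)}=g_ja_k/\sum_{i\ge j}a_i$ for $j\le k$, and zero otherwise. Take $B=(\eta g,\eta^2c)$ and $P_k=(g^{(k)},c_ke_k)$. Lemma 1 gives (a), and (c) holds with $U=N$ and $V=\eta^{-2}q^{-2N}$.

In (b), every element is $(1+O(1/\ell))\bar\theta$ times its value in $(g,c)$. The time constants therefore sum to $(1+o(1))\ell$, and each is at most $1+o(1)$. Started at the last node, $\zeta$ has mean $(1+o(1))\ell$ and variance $O(\ell)$. This proves (b) for $T^{\rm elm}$, and Chebyshev's inequality proves it for $T^{\rm thres}$.

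In case 3 use the chain of §5.3, with $\log n=\ell+o(1)$ and $N=2$. In $B$ every branch has $(g_j,c_j)=(\eta,\eta^2)$, and in $P_1$ every branch has $(1,1)$. In $P_2$ the even branches have $(1,0)$ and the odd ones $(0,0)$.

For $Z(e_1)$, $A$ is the identity times a number at least one, so $D\le\Lambda$. For $Z(e_2)$, $T^{\rm dom}=\eta$, so Theorem 4 gives $D=O(\eta\ell)$. In (b), formula (6) holds with $\rho_1=1+O(1/\ell)$ and $\rho_2=2+O(1/\ell)$, so $v_n(\ell-\sqrt\ell)\to\infty$. Finally, (c) holds with $U=n$ and $V=n\eta^{-2}$. ∎

### 7.3 Proof of hardness

A *label cover* instance consists of a bipartite graph, an alphabet $\Sigma$, and a partial map $\pi:\Sigma\to\Sigma$ for each edge $(u,u')$. A labeling of the vertices satisfies the edge if $\pi$ sends the label of the left vertex $u$ to that of the right vertex $u'$. Edges may carry weights.

We use a theorem of Dinur and Steurer [DS14, Corollary 1.4]. For every constant $r>0$, and instances of size $S$ with $|\Sigma|\le S$, it is NP-hard to decide whether all edges can be satisfied or at most a fraction $(\log S)^{-r}$ can. We take $r=17$.

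*Construction.* Let $\ell$ be the power of two in $[M\log S,2M\log S)$, where $M$ is a large constant depending on $\epsilon$. Introduce a variable $x_{u,a}$ for each vertex $u$ and label $a$, and put $X_u=\sum_ax_{u,a}$. The circuit consists of parts that share only the ground node, so $D$ is the maximum over the parts.

First consider the inequalities

$$1\le X_u\ \ (u\text{ left}),\qquad X_{u'}\le1\ \ (u'\text{ right}),\qquad x_{u,a}\le x_{u',\pi(a)}\ \ (\text{all edges and labels}).$$

The last right-hand side is zero if $\pi(a)$ is undefined. For each such inequality $p(x)\le p'(x)$, include one node with capacitance $\ell^{-13}+p(x)$ and conductance $\ell^{-13}+p'(x)$ to ground.

Next, let $\mathcal H$ be a family of $O(S^2)$ maps $h:\Sigma\to\{1,\dots,N\}$ whose values are uniform and pairwise independent. Truncated affine maps over a field of characteristic two provide one. For each left vertex $u$ and each $h\in\mathcal H$, include a copy of $Z(\theta)$ with

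$$\theta_j=\sum_{a:\,h(a)=j}x_{u,a}.$$

The construction takes polynomial time. By (c), we can take $L=(\gamma+o(1))\ell+O(\log S)$, where the last implied constant does not depend on $M$.

*Satisfiable instances.* Let $x$ be the indicator vector of a satisfying labeling. All the inequalities hold, and every $\theta$ is a unit vector. By (a), $D(x)\le D_0+o(1)$.

*Decoding.* Suppose $D(x)\le(1-\epsilon/2)\ell$ and $S$ is large. By (1), each one-node part has time constant at most $\ell^2$, so $p\le\ell^2(p'+\ell^{-13})$. It follows that

$$X_u\ge\ell^{-3},\qquad X_{u'}\le\ell^3,\qquad x_{u,a}\ge\ell^{-10}\ \Longrightarrow\ x_{u',\pi(a)}\ge\ell^{-13}.\tag{9}$$

We claim that every left vertex $u$ has a label with $x_{u,a}\ge\ell^{-10}$. Otherwise, for random $h\in\mathcal H$, each $\theta_j$ has mean $\bar\theta=X_u/N\ge\ell^{-5}$ and variance at most $\ell^{-10}X_u/N$. By Chebyshev's inequality,

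$$\mathbf P\big(|\theta_j/\bar\theta-1|>1/\ell\text{ for some }j\big)\le\ell^{-10}N^2\ell^2/X_u\le1/\ell .$$

Some $h$ therefore meets the hypothesis of (b), which contradicts the bound on $D(x)$.

Give each left vertex a label maximizing $x_{u,a}$. By (9), each right vertex has at most $\ell^{16}$ labels of value at least $\ell^{-13}$, and each incident edge is satisfied by one of them. Giving each right vertex its best label thus satisfies a fraction at least $\ell^{-16}>(\log S)^{-17}$ of the edges.

*Conclusion.* Suppose an algorithm achieves the factor $(1-\epsilon)L/(\gamma D_0)$. For $M$ and $S$ large, on a satisfiable instance it returns $x$ with $D(x)\le(1-\epsilon/2)\ell$. Decoding $x$ and counting the satisfied edges then decides the label cover problem in polynomial time. This proves Theorem 5. ∎

### 7.4 One variable per wire

The reduction above uses variables that control many branches. A weaker bound holds without them. The proof exploits the fact that removing a wire can speed up a circuit, much as in Roughgarden's hardness results for Braess's paradox [Rou06].

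**Theorem 6.** *Consider grounded circuits with fixed capacitances and conductances $\bar g_bx_b$, with one variable $x_b\in[0,1]$ per wire. A design with singular $G$ has infinite delay. Unless P = NP, neither $T^{\rm elm}$ nor $T^{\rm thres}$ can be minimized within a constant factor in polynomial time. A polynomial-time factor $o(\log K/\log\log K)$ would solve 3SAT on $\nu$ variables in time $2^{o(\nu)}$.*

*Proof.* By (2) it suffices to treat $T^{\rm elm}$, which can be evaluated exactly for a given design. Take a 3SAT formula with at most $m\ge10$ variables and at most $m$ clauses, and put $\eta=m^{-3}$. A *block* with root $o$ and scale $\sigma$ contains the following.

- For each literal, a node of capacitance $\eta^2\sigma$, wired to $o$ with $\bar g=\sigma$.
- For each variable, a node of capacitance $\sigma$, wired to its two literals with $\bar g=\sigma$.
- For each clause, a node of capacitance $\eta^2\sigma$, wired to its literals with $\bar g=\eta\sigma$.

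Start with a block of scale 1 rooted at ground. Make each clause node of a block of scale $\sigma$ the root of a block of scale $\eta^2\sigma$, until there are $d\le m$ levels. The circuit has size $m^{O(d)}$, and $\log K=\Theta(d\log m)$. A block and its descendants have total capacitance at most $2m\sigma$.

Suppose the formula is satisfied by some assignment. Keep at full width all wires from literals to roots, the wire from each variable to its false literal, and one wire from each clause to a true literal. Delete the rest. In the resulting tree, the Elmore delay increases by at most $4/m^2$ from a root to a clause node, and by at most $2+\eta^2$ to any other node of the block. Hence $T^{\rm elm}\le3$.

Suppose instead that the formula is unsatisfiable, and that some design has Elmore delays $\tau$ with $\max_i\tau_i<d/3$. Read $G\tau=c$ as Kirchhoff's law with injected currents $c$.

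A variable node and its two literals send out current at least $\sigma$. Their clause wires carry at most $2m\cdot\eta\sigma\cdot m/3\le\sigma/3$ of it. One of the two literals therefore sends at least $\sigma/3$ to the root, and has $\tau\ge\tau_o+1/3$. Declare one such literal false for each variable.

Some clause has only false literals. That clause node and its descendants send positive net current through its literal wires, so the clause node also has $\tau\ge\tau_o+1/3$. Descending through the $d$ levels gives a contradiction. Thus every design has $T^{\rm elm}\ge d/3$.

A factor below $d/9$ therefore decides satisfiability. Constant $d$ proves the first claim. For the second, take $m=\Theta(\nu^3)$ and $d=\lceil m^{1/4}\rceil$. Then $d=\Theta(\log K/\log\log K)$ and $m^{O(d)}=2^{o(\nu)}$. ∎

## 8 Conclusions

For grounded circuits, no quasiconvex function of the element values bounds the Elmore or threshold delay from below more closely than the suitably scaled dominant time constant. For general affine sizing, with or without coupling capacitors, its worst-case guarantee has the best leading constant attainable in polynomial time, unless P = NP.

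Two limitations remain. Theorem 2 is explicit for every circuit, but Theorem 3 is asymptotic, and the constants in (8) are too large to help at moderate $K$. With one variable per wire, a factor of order $\log\log K$ separates the guarantee of dominant time constant minimization from the conditional lower bound of Theorem 6.

## References

[AF02] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[BMW20] R. Bañuelos, P. Mariano, and J. Wang. Bounds for exit times of Brownian motion and the first Dirichlet eigenvalue for the Laplacian. arXiv:2003.06867, 2020.

[CCW96] C.-P. Chen, Y.-P. Chen, and D. F. Wong. Optimal wire-sizing formula under the Elmore delay model. In *Proc. Design Automation Conference*, 1996.

[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014. Numbering as in arXiv:1305.1979.

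[FD85] J. P. Fishburn and A. E. Dunlop. TILOS: a posynomial programming approach to transistor sizing. In *Proc. ICCAD*, pages 326–328, 1985.

[GBS08] A. Ghosh, S. Boyd, and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 50(1):37–66, 2008.

[GLM97] S. Guattery, T. Leighton, and G. L. Miller. The path resistance method for bounding the smallest nontrivial eigenvalue of a Laplacian. ICASE Report 97-51, 1997.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[Kah97] N. Kahale. A semidefinite bound for mixing rates of Markov chains. *Random Structures and Algorithms*, 11, 1997.

[Kei79] J. Keilson. *Markov Chain Models: Rarity and Exponentiality.* Springer, 1979.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proc. STOC*, 2008.

[Rou06] T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *Journal of Computer and System Sciences*, 72, 2006.

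[Str84] D. W. Stroock. *An Introduction to the Theory of Large Deviations.* Springer, 1984.

[Var85] N. Th. Varopoulos. Hardy–Littlewood theory for semigroups. *Journal of Functional Analysis*, 63, 1985.

[VBE98] L. Vandenberghe, S. Boyd, and A. El Gamal. Optimizing dominant time constant in RC circuits. *IEEE Transactions on Computer-Aided Design*, 17(2):110–125, 1998. Bounds quoted from §6 of the full report, November 1996.

[Vog16] H. Vogt. $L_\infty$-estimates for the torsion function and $L_\infty$-growth of semigroups satisfying Gaussian bounds. arXiv:1611.03676, 2016.

## A An integral inequality

Let $s\ge32$, $\beta\in\mathbf R$ and $h(r)=e^{-\beta r-r^2/(4s)}$, with $I=\int_0^\infty h$ and $J=\int_0^\infty h^2$. We show that

$$8(1-32/s)J\le4+I^2.$$

Let $H=\max_{r\ge0}h(r)$. If $I\ge8H$, then $8J\le8HI\le I^2$ and we are done. This covers $\beta<0$, because then the part of the integral to the right of the maximum equals $H\sqrt{\pi s}\ge8H$.

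In the remaining case $\beta\ge0$, $H=1$ and $I<8$. Since $h(r+r')\le h(r)h(r')$,

$$\int_0^\infty rh(r)\,dr=\int_0^\infty\!\!\int_0^\infty h(r+r')\,dr\,dr'\le I^2.$$

Therefore

$$1=-\int_0^\infty h'\le\beta I+\frac{I^2}{2s}\le\beta I+\frac{32}s.$$

Also $2\beta J\le1$, because $h(r)^2\le e^{-2\beta r}$. Combining the two,

$$8(1-32/s)J\le8\beta IJ\le4I\le4+I^2.\qquad∎$$
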